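# Detecting an interaction from the spatial density of the Vlasov–Fokker–Planck equation when the initial momenta are unknown

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how weak an interaction can be detected from $N$ noisy values of the spatial density of the Vlasov–Fokker–Planck equation on the torus, when the initial phase-space state is unknown. There is no confining potential. The interaction potential lies in a ball of a fixed space of trigonometric polynomials whose frequencies are present in the initial density.

The minimax detection threshold is $N^{-1/2}$ if the initial state is known, or if the phase-space density is observed. When neither holds, it is governed by the momentum tails. For tails $e^{-b|p|^a}$ with $a>1$ it equals
$$N^{-1/2}\,\big[\coth(\gamma T/4)\big]^{\left(\frac{a}{2(a-1)}+o(1)\right)\frac{\log N}{\log\log N}},$$
where $\gamma$ is the friction and $T$ the time horizon. For $1<a<2$, the upper bound requires the ball to be small. For $a=1$ at least a power of $N$ is lost, and for $a<1$ potentials of size $\exp(-C\sqrt{\log N})$ are undetectable.

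The upper bound comes from a resonance. The same resonance shows that, under Gaussian tails, no $C^2$ interaction that exerts a force can reproduce a non-interacting density exactly.

## Introduction

We consider the equation
$$\partial_tf+p\cdot\nabla_qf-\nabla_q(W*\rho)\cdot\nabla_pf=\gamma\nabla_p\cdot(pf+\beta^{-1}\nabla_pf),\qquad f(0)=\phi,\tag{VFP}$$
for a probability density $f=f_{W,\phi}(t,q,p)$ on $\mathbb T^d\times\mathbb R^d$, with spatial density $\rho=\rho_{W,\phi}=\int f\,dp$. The friction $\gamma>0$ and the inverse temperature $\beta>0$ are known, and $W\in C^2(\mathbb T^d)$ has mean zero. We call a solution *free* if $W=0$.

Two regression models for inference on $W$ are compared in [1]. Let $\lambda$ be the uniform distribution on $[0,T]\times\mathbb T^d$, and let the $\xi_i$ be independent centred Gaussians of known variance, independent of the design. For $i\le N$ one observes either

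i. the spatial density, $Y_i=\rho(t_i,q_i)+\xi_i$, with $(t_i,q_i)$ i.i.d. from $\lambda$; or

ii. the phase-space density, $Y_i=f(t_i,q_i,p_i)+\xi_i$, with $(t_i,q_i,p_i)$ i.i.d. from $\lambda\otimes\nu$. Here $\nu$ is a bounded probability density, bounded below on compact sets.

The simulations in [1] suggest that the two models carry the same information about $W$, and that the more realistic model i. can be used at no loss. In both models, however, $\phi$ is supplied to the statistician as a function of position *and momentum*. An experimenter who can measure only $\rho$ has no direct access to that function.

We therefore ask: **if the initial momenta are unknown, can the density reveal that the particles interact at all, and how strong must the interaction be?**

We answer this for potentials in a ball of a fixed band-limited space whose frequencies are excited initially (Condition 2.1). The detection thresholds are as follows (Theorems 2.4, 2.5 and 3.1).

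| Observation | $\phi$ known | $\phi$ unknown |
|---|---|---|
| phase space | $N^{-1/2}$ | $N^{-1/2}$ |
| density, tails $a>1$ | $N^{-1/2}$ | $N^{-1/2}[\coth(\gamma T/4)]^{(\frac{a}{2(a-1)}+o(1))\frac{\log N}{\log\log N}}$ (small ball if $a<2$) |
| density, tails $a=1$ | $N^{-1/2}$ | at least $N^{-\theta}$ for some $\theta<1/2$ |
| density, tails $a<1$ | $N^{-1/2}$ | at least $\exp(-C\sqrt{\log N})$ |

So even with a single unknown coefficient, the equivalence of the two models depends on knowing $\phi$.

The mechanism is best seen in the variable $z=e^{-\gamma t}$. For $a>1$, each Fourier mode of a free density is a known factor times an entire function of $z$. The force of a weak interaction decays at the very rates at which free modes relax. It therefore drives them at resonance and creates a term $z^n\log z$. This singularity sits at $t=\infty$, outside the observed window $[e^{-\gamma T},1]$. Inside the window it produces Chebyshev coefficients of size about $\coth(\gamma T/4)^{-j}$ in degree $j$. The unknown momenta can mask these up to a degree set by the tails.

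The closest statistical work is [1], together with [2, 3] for the overdamped equation; all three take the initial state as known. For Vlasov–Poisson, Le Bouëdec [4] proves that the density determines an analytic external potential, in the spirit of Runge and Gross [5], again for a fixed initial state. Without friction, the freedom to adjust a velocity distribution to a potential goes back to Bernstein, Greene and Kruskal [6]. Examples in which hidden initial velocities prevent identification from finitely many snapshots appear in [7]. The failure of root-$N$ estimation in PDE inverse problems is studied in [8]. We know of no earlier detection rate for (VFP) with unknown initial state.

Several tools are borrowed. Our testing framework is that of [9]. The role of Bernstein ellipses, and of degrees of order $\log N/\log\log N$, is familiar from the extrapolation of analytic and entire functions [10, 11]. Polynomial factors created by resonances in long-time expansions appear in [12]. The Appendix uses Angenent's parameter trick [13].

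## 1. Free and interacting densities

The substitution $(t,q,p,W)\mapsto(\gamma t,\gamma\sqrt\beta\,q,\sqrt\beta\,p,\beta W)$ reduces (VFP) to $\gamma=\beta=1$. It replaces $T$ by $\gamma T$ and changes the side of the torus. **All proofs use these units.**

The measure $dq$ has mass one, and $k,\ell$ range over the dual lattice. We write
$$\hat g(k,\eta)=\int e^{-ik\cdot q-i\eta\cdot p}g\,dq\,dp,\qquad \rho[g]=\int g\,dp .$$
Constants $C,c>0$ may change from line to line.

The solution $f_{W,\phi}$ is the law of the associated McKean process. By synchronous coupling it depends continuously on $(W,\phi)$, for the $C^2$ norm and the Wasserstein distance, uniformly on bounded time intervals [14]. The force is bounded, so every momentum moment that is finite initially stays bounded on $[0,\infty)$.

### 1.1. Expansion in the interaction

Let $P_t$ be the free semigroup, and set $\eta_r=k+(\eta-k)e^{-r}$. Solving the linear Langevin equation gives
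$$\widehat{P_t\phi}(k,\eta)=e^{-\int_0^t\eta_r\cdot\eta_r\,dr}\,\hat\phi(k,\eta_t).\tag{F}$$
Duhamel's formula reads $f=P_t\phi+\mathcal B_W(f,f)$, where
$$\mathcal B_W(f,g)(t)=\int_0^tP_{t-s}\nabla_p\cdot(g\nabla\Phi)(s)\,ds,\qquad\Phi=W*\rho[f].$$
In Fourier variables,
$$\begin{aligned}\widehat{\mathcal B_W(f,g)}(t,k,\eta)&=i\int_0^te^{-\int_0^{t-s}\eta_r\cdot\eta_r\,dr}\;\eta_{t-s}\cdot\widehat{g\nabla\Phi}(s,k,\eta_{t-s})\,ds,\\ \widehat{g\nabla\Phi}(s,k,\eta)&=i\sum_\ell\ell\,\hat W(\ell)\,\hat f(s,\ell,0)\,\hat g(s,k-\ell,\eta).\end{aligned}\tag{B}$$

Let $X=L^2(\langle p\rangle^{2d}dq\,dp)$, so that $\|\rho[g]\|_{L^2}\le C\|g\|_X$. Suppose $\partial_tu+p\cdot\nabla_qu=\nabla_p\cdot(pu+\nabla_pu+G)$. Multiplying by $\langle p\rangle^{2d}u$ gives
$$\tfrac d{dt}\|u\|_X^2\le C(\|u\|_X^2+\|G\|_X^2).$$
Hence $f_{W,\phi}$ is bounded in $L^\infty(0,T;X)$ in terms of $\|\nabla W\|_\infty$ and $\|\phi\|_X$. Moreover, $\mathcal B_W$ is bilinear on that space with norm at most $C\|\nabla W\|_\infty$.

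For $W=\epsilon w$, define
$$f^{(0)}=P_t\phi,\qquad f^{(j)}=\sum_{j_1+j_2=j-1}\mathcal B_w(f^{(j_1)},f^{(j_2)}).$$
The Catalan recursion bounds the norm of $f^{(j)}$ by $C^{j+1}$. For small $\epsilon$ the series $\sum\epsilon^jf^{(j)}$ therefore solves Duhamel's equation, and by contraction it equals $f$. Thus
$$\sup_{t\le T}\Big\|f_{\epsilon w,\phi}-\sum_{j\le m}\epsilon^jf^{(j)}\Big\|_X\le(C\epsilon)^{m+1}\qquad(m\ge0),\tag{Exp}$$
uniformly for bounded $\|\nabla w\|_\infty$ and $\|\phi\|_X$.

### 1.2. Profiles and resonance

Put $z=e^{-t}$ and
$$v(t)=\int_0^t(1-e^{-s})^2ds=t-\tfrac32+2z-\tfrac12z^2 .$$
Then $e^{-|k|^2v(t)}=z^{|k|^2}\Theta_k(z)$, where $\Theta_k(z)=\exp(|k|^2(\frac32-2z+\frac12z^2))$. The $k$-th *profile* of a time-dependent state $g$ is
$$h_k[g](z)=e^{|k|^2v(t)}\,\hat g(t,k,0).$$
By (F), free solutions have profiles
$$h_k[P_\cdot\phi](z)=\hat\phi(k,k(1-z)).\tag{P}$$
These are entire when $\phi$ has all exponential moments.

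The first lemma is proved in the Appendix. It is needed only for potentials that are not small.

**Lemma 1.1 (continuation in time).** *If $\phi\le Ce^{-b|p|^2}$ for some $b>0$, then $t\mapsto\rho_{W,\phi}(t)\in L^2(\mathbb T^d)$ is real-analytic on $(0,\infty)$.*

**Lemma 1.2 (resonance).** *Let $\phi$ have moments of all orders, and let $g$ be either $f_{W,\phi}$ or $f_{0,\phi}$. Assume that $\Phi=W*\rho[g]$ is not identically zero. Assume also that the profiles $h_k[g]$ with $\hat W(k)\ne0$ extend to entire functions, and are bounded on $(0,1]$ uniformly in $k$. Then, for some $k$ with $\hat W(k)\neq0$, the profile $h_k[\mathcal B_W(g,g)]$ has no meromorphic extension to a neighbourhood of $z=0$.*

*Proof. Step 1: the slowest part of the force.* We have $\hat\Phi(t,k)=\hat W(k)z^{|k|^2}\Theta_k(z)h_k[g](z)$. Among the modes that do not vanish identically, choose $k$ minimising $\omega=|k|^2+n$, where $n$ is the order of vanishing of $h_k[g]$ at $0$. Since $k\ne0$, we have $\omega>0$.

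As $v(t)\ge t-\frac32$, the modes $\ell$ with $|\ell|^2>\omega+1$ contribute $o(e^{-\omega t})$ to $\nabla\Phi$. Hence
$$e^{\omega t}\nabla\Phi(t)\to\nabla\Phi_\infty\quad\text{uniformly},$$
where $\Phi_\infty$ is a trigonometric polynomial with $\hat\Phi_\infty(k)\ne0$.

*Step 2: relaxation.* By (F), a free solution converges weakly to $dq\otimes M$, where $M$ is the standard Gaussian. The same holds for $g=f_{W,\phi}$. Indeed, Duhamel's formula from time $s$ gives, for real $\eta$,
$$|\hat g(t,\ell,\eta)-\widehat{P_{t-s}g(s)}(\ell,\eta)|\le(|\ell|+|\eta|)\int_s^\infty\|\nabla\Phi\|_\infty\,dr,$$
and we let $t\to\infty$ and then $s\to\infty$.

*Step 3: the secular term.* By (B),
$$\widehat{\mathcal B_W(g,g)}(t,k,0)=\int_0^te^{-|k|^2(t-s)}H(s,e^{-(t-s)})\,ds,$$
where
$$H(s,x)=i(1-x)\Theta_k(x)\,k\cdot\widehat{g\nabla\Phi}(s,k,k(1-x)).$$
The moments of $g(s)$ are bounded, so $e^{\omega s}H(s,\cdot)$ is bounded in $C^{n+1}[0,1]$. By Steps 1 and 2, its derivatives converge as $s\to\infty$ to those of
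$$H_\infty(x)=-|k|^2\hat\Phi_\infty(k)\,(1-x)\,e^{|k|^2(1-x)}.$$
The $n$-th Taylor coefficient of $(1-x)e^{-|k|^2x}$ at $0$ is $(-1)^n|k|^{2n-2}(|k|^2+n)/n!$. So the $n$-th coefficient $A_n$ of $H_\infty$ is nonzero.

Expand $H(s,x)=\sum_{j\le n}H_j(s)x^j+O(x^{n+1}e^{-\omega s})$, with $H_j(s)=O(e^{-\omega s})$. In the integral:

- a term $j<n$ gives a constant multiple of $e^{-(|k|^2+j)t}$, plus $O(e^{-\omega t})$;
- the remainder gives $O(e^{-\omega t})$;
- the term $j=n$ gives $e^{-\omega t}\int_0^te^{\omega s}H_n(s)\,ds=(A_n+o(1))\,te^{-\omega t}$.

Therefore, as $z\downarrow0$,
$$\Theta_k(z)\,h_k[\mathcal B_W(g,g)](z)=\text{polynomial}+(A_n+o(1))\,z^n\log(1/z).$$
No meromorphic function behaves in this way. ∎

**Theorem 1.3 (no exact imitation).** *Let $W\in C^2(\mathbb T^d)$ have mean zero, and let $\phi,\phi'\le Ce^{-b|p|^2}$ for some $b>0$. If $\rho_{W,\phi}=\rho_{0,\phi'}$ on a nonempty open time interval, then $W*\rho_{W,\phi}\equiv0$.*

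*Proof.* By Lemma 1.1 the densities agree for all $t>0$. Write $f=f_{W,\phi}$. By (P), its profiles are entire and bounded by $1$ on $(0,1]$. The profiles $h_k[\mathcal B_W(f,f)]=h_k[f]-h_k[P_\cdot\phi]$ are entire as well. Lemma 1.2 forces $W*\rho_{W,\phi}\equiv0$. ∎

## 2. Detection thresholds for density observations

For $a,b>0$, let $\mu_a$ be the probability density proportional to $\exp(-b(1+\beta|p|^2)^{a/2})$. The Maxwellian is the case $a=2$, $b=1/2$.

**Condition 2.1.** *Fix a finite, nonempty, symmetric set $\mathcal K$ of nonzero frequencies. Let $\mathcal W$ be the space of real even trigonometric polynomials with frequencies in $\mathcal K$, with the $L^2$ norm $\|\cdot\|$. Fix $A\ge3$ and $0<c_*\le1/(2|\mathcal K|)$. The initial state belongs to the class $\mathcal I$ of probability densities satisfying*
$$\phi(q,p)\le A\mu_a(p),\qquad|\hat\phi(k,0)|\ge c_*\quad(k\in\mathcal K).$$

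The second inequality is a finite version of the deconvolvability condition in [2]. The class $\mathcal I$ is compact for weak convergence, which on $\mathcal I$ coincides with Wasserstein convergence.

For fixed $R>0$, the minimax testing risk is
$$\mathcal R_N(r)=\inf_\Psi\Big\{\sup_{\phi\in\mathcal I}\mathbb E_{0,\phi}\Psi+\sup_{\phi\in\mathcal I,\ W\in\mathcal W,\ r\le\|W\|\le R}\mathbb E_{W,\phi}(1-\Psi)\Big\},$$
where $\Psi$ ranges over tests based on $N$ observations. A sequence $r_N$ is *detectable* if $\mathcal R_N(r_N)\to0$, and *undetectable* if $\mathcal R_N(r_N)\to1$.

Throughout, $\Gamma=\coth(\gamma T/4)$. For a small amplitude $\epsilon$ we write $L=\log(1/\epsilon)$.

### 2.1. The size of the interaction signal

Let $a>1$ in this subsection. The observed window is $I=[e^{-T},1]$, with centre $z_0$ and half-length $r_0$. Set
$$z(\zeta)=z_0-\tfrac{r_0}2(\zeta+\zeta^{-1}).$$
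This maps the unit circle onto $I$. Since $z_0/r_0=\coth(T/2)$, we have $z(\Gamma)=0$.

For $h$ continuous on $I$, let $c_j(h)$ be the $j$-th Fourier coefficient of $h(z(\zeta))(\zeta-\zeta^{-1})$ on the unit circle. Writing $z=z_0-r_0\cos\vartheta$,
$$c_j(h)=\frac1{2\pi i}\oint h(z(\zeta))(\zeta-\zeta^{-1})\frac{d\zeta}{\zeta^{j+1}}=\frac2{\pi r_0}\int_Ih(z)\sin(j\vartheta(z))\,dz.\tag{Ch}$$
These are the coefficients of $h$ in Chebyshev polynomials of the second kind. They obey
$$c_j(zh)=z_0c_j(h)-\tfrac{r_0}2\big(c_{j-1}(h)+c_{j+1}(h)\big).$$
As $z_0+r_0=1$, it follows that
$$|c_n(z^mh)|\le\max_{|j-n|\le m}|c_j(h)|.\tag{M}$$

For $\phi\in\mathcal I$ and $k\in\mathcal K$, the free profile (P) is bounded by $C\exp(C|z|^{a/(a-1)})$. Cauchy's estimate on the circle $|\zeta|=j^{1-1/a}$ gives a constant $C_0$ such that
$$|c_j(h_k[P_\cdot\phi])|\le B_j:=C_0^j\,j^{-(1-1/a)j}\qquad(j\ge1).\tag{N}$$
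We measure the violation of this bound by
$$D_J(W,\phi)=\max_{k\in\mathcal K,\ 1\le j\le J}\big(|c_j(h_k[f_{W,\phi}])|-B_j\big).$$

**Lemma 2.2 (lower bound on the signal).** *Assume Condition 2.1 with $a>1$, and let $\theta'>a/(a-1)$. There is $\epsilon(\theta')>0$ such that, for all $\phi\in\mathcal I$ and $W\in\mathcal W$ with $0<\epsilon=\|W\|\le\epsilon(\theta')$,*
$$D_L(W,\phi)\ge\epsilon\,\Gamma^{-\theta'L/\log L}.$$

*Proof.* Write $W=\epsilon w$, and let $G_k=h_k[f^{(1)}]$ be the first-order profile.

*Step 1: a branch cut.* By (F) and (B), $\hat f^{(1)}(t,k,0)$ is entire in $t$ and jointly continuous in $(w,\phi,t)$. Let $\operatorname{Re}t\ge-2$ and $|\operatorname{Im}t|\le\pi$, and integrate along straight segments. All the vectors $\eta_r$ that occur are then bounded, so the function is at most $Ce^{C|t|}$.

Thus $G_k$ is holomorphic off $(-\infty,0]$. For some integer $m_0$, uniformly in $(w,\phi)$,
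$$|G_k(z)|\le C|z|^{-m_0}\qquad(0<|z|\le3,\ |\arg z|\le\pi).$$
Its jump $J_k(x)=G_k(-x+i0)-G_k(-x-i0)$ is real-analytic in $x>0$.

For every $(w,\phi)$, at least one $J_k$ with $k\in\mathcal K$ is not identically zero. Otherwise all these $G_k$ would be meromorphic at $0$. This contradicts Lemma 1.2 with $g=P_\cdot\phi$, because $w*\rho[\phi]\ne0$ by Condition 2.1.

*Step 2: the cut is visible in every range of degrees.* Fix $\delta\in(0,1)$. We claim that for all large $n$, uniformly in $(w,\phi)$,
$$\max_{k\in\mathcal K}\ \max_{|j-n|\le\delta n}|c_j(G_k)|\ge\Gamma^{-(1+\delta)n}.\tag{S}$$
Suppose not. By compactness, (S) fails along a sequence $n\to\infty$ with $(w_n,\phi_n)\to(w,\phi)$. Denote the corresponding profiles and jumps by $G_k^n$ and $J_k^n$. Choose $k$ for which the limiting jump $J_k$ is not identically zero.

Put $y_0=\log\Gamma$ and $x(y)=-z(e^y)=r_0(\cosh y-\cosh y_0)$. Fix $y_1>y_0$ such that $|z(\zeta)|\le3$ for $1\le|\zeta|\le e^{y_1}$. For $y_*\in(y_0,y_1)$ define
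$$\alpha=\frac{x(y_*)}{x'(y_*)},\qquad\varphi(y)=\alpha\log x(y)-y .$$
The function $\varphi$ is strictly concave, because
$$(\log x)''=\frac{1-\cosh y\cosh y_0}{(\cosh y-\cosh y_0)^2}<0 .$$
Its maximum is at $y_*$. As $y_*\downarrow y_0$ we have $\alpha\to0$ and $\varphi(y_*)\to-y_0$. The zeros of $J_k$ are isolated, so we can choose $y_*$ with
$$J_k(x(y_*))\ne0,\qquad\alpha<\delta,\qquad\varphi(y_*)>\max\{-(1+\delta)y_0,\ \alpha\log3-y_1\}.$$

Let $m=\lfloor\alpha n\rfloor$. For large $n$, the function $z^mG_k^n$ is bounded near $0$. We deform the contour in (Ch) onto the circle $|\zeta|=e^{y_1}$ and the two sides of $[\Gamma,e^{y_1}]$. This gives
$$c_n(z^mG^n_k)=\pm\frac1{\pi i}\int_{y_0}^{y_1}J_k^n(x(y))\,x(y)^me^{-ny}\sinh y\,dy+O(3^me^{-ny_1}).$$

The positive measure $x(y)^{m-m_0}e^{-ny}dy$ has mass $e^{n(\varphi(y_*)+o(1))}$. After normalisation it concentrates at $y_*$. The functions $x^{m_0}J_k^n(x)$ are uniformly bounded, and converge uniformly near $x(y_*)$ to a function that does not vanish there. Hence
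$$|c_n(z^mG_k^n)|=e^{n(\varphi(y_*)+o(1))}>\Gamma^{-(1+\delta)n}$$
for large $n$. By (M), this contradicts the failure of (S).

*Step 3: choice of the degree.* By (Exp) and (Ch), uniformly in $j$,
$$c_j(h_k[f_{W,\phi}])=c_j(h_k[P_\cdot\phi])+\epsilon c_j(G_k)+O(\epsilon^2).$$
Take
$$n=\Big\lceil\frac{1+\delta}{1-\delta}\cdot\frac a{a-1}\cdot\frac L{\log L}\Big\rceil .$$
For small $\epsilon$ and $|j-n|\le\delta n$, we have $j\le L$ and $B_j\le\epsilon^{1+\delta/2}$. Then (N) and (S) give
$$D_L(W,\phi)\ge\epsilon\Gamma^{-(1+\delta)n}-2\epsilon^{1+\delta/2}-C\epsilon^2 .$$
Since $\Gamma^{-n}=\epsilon^{o(1)}$, the first term dominates. It remains to choose $\delta$ with $\frac{(1+\delta)^2}{1-\delta}\frac a{a-1}<\theta'$. ∎

### 2.2. Approximate imitation by a free system

**Lemma 2.3 (upper bound on the signal).** *Assume Condition 2.1, and fix $w\in\mathcal W$ with $\|w\|=1$. There are $\phi_0\in\mathcal I$ and, for all small $\epsilon$, states $\phi_\epsilon\in\mathcal I$ with the same spatial marginal as $\phi_0$, such that*
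$$\Delta(\epsilon)=\|\rho_{\epsilon w,\phi_0}-\rho_{0,\phi_\epsilon}\|_{L^2(\lambda)}$$
*satisfies:*

*(a) if $a>1$, then $\Delta(\epsilon)\le\epsilon\,\Gamma^{-\theta'L/\log L}$ for any prescribed $\theta'<a/(a-1)$;*

*(b) if $a=1$, then $\Delta(\epsilon)\le\epsilon^{1+c}$ for some $c>0$;*

*(c) if $a<1$, then $\Delta(\epsilon)\le e^{-cL^2}$ for some $c>0$.*

*Proof. Step 1: the two states.* Let $\rho_0=1+c_*\sum_{k\in\mathcal K}e^{ik\cdot q}$, which takes values in $[\frac12,\frac32]$. Let $\mu_0\in C_c^\infty(\mathbb R^d)$ be a probability density with $\mu_0\le2\mu_a$. We take
$$\phi_0=\rho_0\mu_0,\qquad\phi_\epsilon=(\rho_0-\tfrac12)\mu_0+\tfrac12\mu_a+\psi,$$
where $\psi$ is real and is to be chosen with
$$\int\psi\,dp=0,\qquad|\psi|\le\tfrac12\mu_a.\tag{C}$$
Both states then lie in $\mathcal I$ and have marginal $\rho_0$.

The term $\frac12(\mu_a-\mu_0)$ is independent of $q$ and has mass zero, so it does not affect the free density. Thus $\rho_{0,\phi_\epsilon}=\rho[f^{(0)}]+\rho[P_t\psi]$, where the $f^{(j)}$ are built from $(w,\phi_0)$. By (Exp), we need $\rho[P_t\psi]$ to approximate $\sum_{j\ge1}\epsilon^j\rho[f^{(j)}]$.

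Let $K=\max(1,\max_{k\in\mathcal K}|k|)$. The function $f^{(j)}$ has only spatial frequencies $|k|\le K(j+1)$, and $\hat f^{(j)}$ is entire in $(t,\eta)$. For $j\ge1$, the profile $G_{j,k}=h_k[f^{(j)}]$ is holomorphic off $(-\infty,0]$ and vanishes at $z=1$. It is identically zero for $k=0$.

*Step 2: polynomial imitation, for $a\ge1$.* Fix one of the finitely many $k\ne0$ with $|k|\le2K$. Choose $\chi_0\in C_c^\infty$ of mass one, with support so small that $\hat\chi_0(k(1-z))\ne0$ for $|z|\le3$. For small $\tau>0$, let $\chi$ be $\chi_0$ convolved $n$ times with the uniform distribution on the segment $\{sk:|s|\le\tau\}$. Then
$$g(z):=\hat\chi(k(1-z))=\hat\chi_0(k(1-z))\Big(\frac{\sin(\tau|k|^2(1-z))}{\tau|k|^2(1-z)}\Big)^n$$
satisfies $\big|\log|g|\big|\le C+Cn\tau^2$ on $|z|\le3$.

Fix $1<\Gamma_1<\Gamma$. The filled ellipse bounded by $z(\{|\zeta|=\Gamma_1\})$ lies in $\{\operatorname{Re}z>0,\ |z|<2\}$. Bernstein's theorem [15, Theorem 8.2] states that a function holomorphic and bounded by $1$ in this ellipse is approximated on $I$, by polynomials of degree $n$, with error at most $2\Gamma_1^{-n}/(\Gamma_1-1)$.

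Applying it to $G_{1,k}/((1-z)g)$ gives a polynomial $Q(z)=\sum_{j=1}^nQ_j(1-z)^j$ with
$$\sup_I|G_{1,k}-Qg|\le Ce^{Cn\tau^2}\Gamma_1^{-n}.$$
Since $Q$ is bounded by $C^n$ on $I$, its coefficients satisfy $|Q_j|\le C^n$. Define
$$\psi_k=\sum_{j=1}^nQ_j\,(-i|k|^{-2}k\cdot\nabla_p)^j\chi .$$
Then $\int\psi_k\,dp=0$ and $\hat\psi_k(k(1-z))=Q(z)g(z)$.

Each derivative $k\cdot\nabla_p$ can be placed on a different uniform factor, turning it into a measure of total variation $1/\tau$. So $\|\psi_k\|_\infty\le(C/\tau)^n$. The support of $\psi_k$ lies in $|p|\le C(1+n\tau)$, where $1/\mu_a\le C^n$ provided $\tau\le n^{1/a-1}$.

Put $\psi=\epsilon\operatorname{Re}\sum_ke^{ik\cdot q}\psi_k$. The target $\rho[f^{(1)}]$ is real, so (P) and (Exp) give
$$|\psi|\le\epsilon(C/\tau)^n\mu_a,\qquad\Delta(\epsilon)\le C\epsilon\,e^{Cn\tau^2}\Gamma_1^{-n}+C\epsilon^2 .$$

For $a>1$, take $\tau=n^{1/a-1}$ and $n=\lfloor(1-\delta)\frac a{a-1}L/\log L\rfloor$. Then $\epsilon(C/\tau)^n=\epsilon^{\delta+o(1)}$, so (C) holds. Also $n\tau^2=o(n)$. Taking $\delta$ small and $\Gamma_1$ close to $\Gamma$ proves (a).

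For $a=1$, fix $\tau$ so small that $e^{C\tau^2}<\Gamma_1$, and let $n$ be the integer part of a small multiple of $L$. This proves (b).

*Step 3: bounds at every order.* For (c) we need to control all the $G_{j,k}$. We claim that, for complex $|t|\le T+1$ and $\eta\in\mathbb C^d$,
$$|\hat f^{(j)}(t,k,\eta)|\le C^{j+1}e^{\Omega(|t|)\Lambda^2},\qquad\Lambda=|\eta|+j+1,\quad\Omega(r)=\Omega_0e^{(2K+2)r},$$
where $\Omega_0\ge1$ is a large constant.

For $|k|\le K(j+1)$ and complex $r$, we have
$$|\eta_r|+j+1\le\Lambda\big(1+K(e^{|r|}-1)\big)\le\Lambda e^{K|r|}.$$
The case $j=0$ follows from this, (F), and the compact support of $\mu_0$.

For the inductive step, apply (B) to $\mathcal B_w(f^{(j_1)},f^{(j_2)})$ along the segment $[0,t]$, and set $u=|t-s|$. We have
$$(j_1+1)^2+(|\eta_{t-s}|+j_2+1)^2\le(|\eta_{t-s}|+j+1)^2 .$$
The total exponent in the integrand is therefore at most
$$\Lambda^2e^{2Ku}\big(u+\Omega(|t|-u)\big)\le\Lambda^2\Omega(|t|)(1+u)e^{-2u}\le\Lambda^2\Omega(|t|)e^{-u}.$$
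The remaining factor is at most $C\Lambda$, and
$$\int_0^{T+1}\Lambda e^{-\Lambda^2(1-e^{-u})}du\le C.$$
So the best prefactors obey the Catalan recursion, which proves the claim. In particular, $|G_{j,k}|\le e^{Cj^2}$ on a fixed complex neighbourhood of $I$, for all $j\ge1$.

*Step 4: imitation to high order, for $a<1$.* Choose $1<s<1/a$. Let $\chi_1$ be a Gevrey-$s$ cutoff equal to $1$ on $I$ and supported in the real part of that neighbourhood. Let $\chi_2$ be a radial Gevrey-$s$ cutoff on $k^\perp$ with $\chi_2(0)=1$; it is omitted if $d=1$. Define
$$\hat\psi_{j,k}(\eta)=(\chi_1G_{j,k})\big(1-k\cdot\eta/|k|^2\big)\,\chi_2(\eta^\perp).$$
Then $\hat\psi_{j,k}(k(1-z))=G_{j,k}(z)$ on $I$, and $\hat\psi_{j,k}(0)=0$.

By Cauchy's estimates and Leibniz's rule, the $n$-th derivative of $\chi_1G_{j,k}$ is bounded by $e^{Cj^2}C^n(n!)^s$. Integrating by parts and optimising over $n$ gives
$$|\psi_{j,k}(p)|\le C|k|e^{Cj^2}e^{-c|p|^{1/s}}.$$
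Since $1/s>a$, the function $\psi_j=\operatorname{Re}\sum_ke^{ik\cdot q}\psi_{j,k}$ satisfies $|\psi_j|\le e^{C_1j^2}\mu_a$. Moreover, $\rho[P_t\psi_j]=\rho[f^{(j)}]$ on $[0,T]$.

Let $m$ be the largest integer with $\epsilon e^{C_1m}\le1/3$, and put $\psi=\sum_{j=1}^m\epsilon^j\psi_j$. Then $|\psi|\le\sum_{j\ge1}3^{-j}\mu_a$, so (C) holds. By (Exp), $\Delta(\epsilon)\le C(C\epsilon)^{m+1}\le e^{-cL^2}$. ∎

### 2.3. Detection theorems

**Theorem 2.4 (sharp threshold).** *Assume Condition 2.1 with $a>1$, and consider measurement model i. If $a\ge2$, let $R>0$ be arbitrary. If $1<a<2$, let $0<R\le R_0$, where $R_0>0$ depends only on the fixed parameters. Then*
$$r_N=N^{-1/2}\big[\coth(\gamma T/4)\big]^{\theta\log N/\log\log N}$$
*is detectable for $\theta>\frac a{2(a-1)}$, and undetectable for $\theta<\frac a{2(a-1)}$. The second assertion holds for every $R>0$.*

**Theorem 2.5 (heavier tails).** *Assume Condition 2.1, consider measurement model i., and let $R>0$. If $a=1$, then $N^{-\theta}$ is undetectable for some $\theta<1/2$. If $a<1$, then $\exp(-C\sqrt{\log N})$ is undetectable for some $C>0$.*

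*Proof of Theorems 2.4 and 2.5. Step 1: undetectability.* Apply Lemma 2.3 with $\epsilon$ equal to the stated separation. The Kullback–Leibler divergence between the laws of the data under $(\epsilon w,\phi_0)$ and $(0,\phi_\epsilon)$ is a constant times $N\Delta(\epsilon)^2$. If it tends to zero, Pinsker's inequality gives $\mathcal R_N\to1$.

For $a>1$, we have $L/\log L=(\frac12+o(1))\log N/\log\log N$, and it suffices to take $2\theta<\theta'<a/(a-1)$. For $a=1$, take $\frac1{2(1+c)}<\theta<\frac12$. For $a<1$, take $C$ with $2cC^2>1$.

*Step 2: the test.* Now let $a>1$ and $\theta>\frac a{2(a-1)}$. By (Ch),
$$c_j(h_k[f])=\int u_{k,j}\,\rho\,d\lambda,\qquad u_{k,j}(t,q)=\frac{2T}{\pi r_0}\,e^{|k|^2v(t)-t-ik\cdot q}\sin(j\vartheta(e^{-t})).$$
The $u_{k,j}$ are bounded uniformly in $j$, and $\rho$ is uniformly bounded in $L^2$. So
$$Z_{k,j}=\frac1N\sum_{i\le N}Y_i\,u_{k,j}(t_i,q_i)$$
is an unbiased estimator of $c_j(h_k[f])$ with variance at most $C/N$.

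Let $s_N=N^{-1/2}\log N$. We reject $W=0$ if
$$|Z_{k,j}|>B_j+s_N\quad\text{for some }k\in\mathcal K,\ 1\le j\le\log N .$$
By Chebyshev's inequality, all these estimators have error less than $s_N$, except on an event of probability at most $C/\log N$. By (N), the type I error tends to zero uniformly. The type II error does so too, once we show that
$$D_{\log N}(W,\phi)\ge2s_N\tag{D}$$
uniformly over the alternative.

*Step 3: small potentials.* Choose $a/(a-1)<\theta'<2\theta$, and suppose $r_N\le\epsilon=\|W\|\le\epsilon(\theta')$. We may assume $\epsilon(\theta')\le e^{-e}$. Then $e\le L\le\frac12\log N$, and $L/\log L$ is increasing in this range. Lemma 2.2 gives
$$D_{\log N}(W,\phi)\ge N^{-1/2}\,\Gamma^{(\theta-\theta'/2-o(1))\log N/\log\log N}\ge2s_N$$
for large $N$.

*Step 4: the remaining potentials.* It is enough to find fixed $J$ and $c>0$ such that $D_J\ge c$ whenever $\epsilon(\theta')\le\|W\|\le R$.

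If $1<a<2$, set $R_0=\epsilon(1+a/(a-1))$. The bound then follows from Lemma 2.2 with that exponent.

If $a\ge2$, suppose that some $W\ne0$ and $\phi\in\mathcal I$ satisfy $|c_j(h_k[f_{W,\phi}])|\le B_j$ for all $j\ge1$ and $k\in\mathcal K$. The Chebyshev series of these profiles then define entire functions. By Lemma 1.1, the profiles agree with those functions on all of $(0,1]$.

Subtracting (P), the profiles of $\mathcal B_W(f,f)$ with $k\in\mathcal K$ are entire too. Lemma 1.2 yields $W*\rho\equiv0$, which contradicts Condition 2.1 at $t=0$.

So every pair $(W,\phi)$ with $W\neq0$ has $D_J>0$ for some $J$. Each $D_J$ is continuous, and the set of pairs under consideration is compact. This gives uniform $J$ and $c$, and proves (D). ∎

**Remark 1 (on the constant).** The number $\log\coth(\gamma T/4)$ is the value at $z=0$ of the Green function of the complement of $[e^{-\gamma T},1]$, with pole at infinity. It diverges as $\gamma T\to0$ and behaves like $2e^{-\gamma T/2}$ as $\gamma T\to\infty$. The dimension, the temperature, the band $\mathcal K$ and the constants $A,b,c_*$ affect only the $o(1)$ in the exponent.

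**Remark 2 (on the least favourable states).** The two states in Lemma 2.3 share their spatial marginal. The lower bounds therefore persist when the initial density is known and only the momenta are not.

The states are also bounded, uniformly in $\epsilon$, in every weighted Sobolev space used in [1]. In Step 2 of that proof, extra derivatives fall on $\chi_0$. In Step 4 they cost powers of $j$, which are summable against $3^{-j}$. Assuming smoothness of $\phi$ therefore does not remove the loss.

**Remark 3 (on estimation).** An estimator $\widehat W$ defines the test $\|\widehat W\|\ge r_N/2$. Hence, for every undetectable $r_N$ and every estimator, Bayesian or not,
$$\sup_{\|W\|\le R,\ \phi\in\mathcal I}\mathbb P_{W,\phi}\big(\|\widehat W-W\|\ge r_N/2\big)\ge\tfrac12-o(1).$$
With unknown momenta, model i. thus admits no uniformly root-$N$ consistent estimator for any $a$. For $a<1$ it admits no uniform polynomial rate.

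## 3. Comparison of the two models

### 3.1. The root-$N$ cases

We now show that the loss occurs only when the momenta are both unobserved and initially unknown.

**Theorem 3.1 (root-$N$ thresholds).** *Assume Condition 2.1, with any $a>0$ and $R>0$. Consider either measurement model ii., with $\phi\in\mathcal I$ known or unknown, or measurement model i. with a fixed known $\phi\in\mathcal I$. Then $r_N$ is detectable if $\sqrt N\,r_N\to\infty$, and undetectable if $\sqrt N\,r_N\to0$.*

*Proof. Step 1: undetectability.* By (Exp) with $m=0$, the regression functions for $(\epsilon w,\phi)$ and $(0,\phi)$ differ by $O(\epsilon)$ in either design norm. We conclude by Pinsker's inequality, as before.

*Step 2: phase-space observations.* For $\varphi\in C_c^\infty((0,T)\times\mathbb T^d\times\mathbb R^d)$ and $W=\epsilon w$, the weak form of (VFP) is
$$\int f\,(\partial_t+p\cdot\nabla_q-p\cdot\nabla_p+\Delta_p)\varphi=\epsilon\int f\,\nabla(w*\rho)\cdot\nabla_p\varphi=:\epsilon\,E_\varphi(\epsilon,w,\phi).$$
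The left side vanishes for $W=0$. It has an unbiased linear estimator of variance $O(1/N)$, because $\nu$ is bounded below on the support of $\varphi$.

Each $E_\varphi$ is continuous on the compact set $[0,R]\times\{\|w\|=1\}\times\mathcal I$. Suppose they all vanish at one point. Approximating test functions that are linear in $p$ gives $\rho\,\nabla(w*\rho)=0$. For $t>0$, $\rho(t)$ has full support by Girsanov's theorem, so $w*\rho(t)=0$. Letting $t\to0$ contradicts Condition 2.1.

By compactness, finitely many $\varphi$ satisfy $\max_\varphi|E_\varphi|\ge c>0$ everywhere. Thresholding their estimators at $cr_N/2$ gives the test.

*Step 3: density observations with known $\phi$.* This is the short-time computation of [5]. Let $\rho_0=\rho[\phi]$, $\Phi_0=W*\rho_0$ and $\epsilon=\|W\|\le R$. By (B) and the bound on first moments, for $k\in\mathcal K$,
$$\hat\rho_{W,\phi}(t,k)-\hat\rho_{0,\phi}(t,k)=\tfrac{i}2t^2\,k\cdot\widehat{\rho_0\nabla\Phi_0}(k)+O(\epsilon t^3).$$
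Pairing with $\Phi_0$,
$$\int\Phi_0\,(\rho_{W,\phi}-\rho_{0,\phi})(t)\,dq=-\tfrac12t^2\int\rho_0|\nabla\Phi_0|^2dq+O(\epsilon^2t^3).$$
A nonzero trigonometric polynomial vanishes only on a null set. By compactness of the unit sphere of $\mathcal W$, the last integral is therefore at least $c\epsilon^2$.

So, for a small fixed $t_1$, one of the quantities $\int_0^{t_1}\hat\rho(t,k)\,dt$ with $k\in\mathcal K$ differs from its known null value by at least $c\epsilon$. Each can be estimated with variance $O(1/N)$, and thresholding concludes the proof. ∎

### 3.2. Summary and outlook

1. *The equivalence of the models is conditional.* Under Condition 2.1, both have threshold $N^{-1/2}$ when $\phi$ is known. When it is unknown, only the phase-space model keeps that threshold.

2. *The loss is governed by the momentum tails.* It is identified to leading order in the exponent for $a\ge2$, and for $1<a<2$ on small balls. For $a\le1$ we have proved lower bounds only.

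3. *Some cases remain open.* We do not give a matching estimation rate around a nonzero potential. Nor do we treat a confining potential, such as the one in the simulations of [1], which couples the spatial frequencies already under the null hypothesis.

## Appendix

We prove Lemma 1.1. The idea is to reparametrise time and rescale the momenta together, so that the transport term does not change.

*Step 1: linear theory.* We use the variational framework of [16], with a Gaussian weight. Choose $0<\alpha<1$ such that $\phi\in X_\alpha=L^2(e^{\alpha|p|^2}dq\,dp)$, and allow complex values. Let
$$Y_\alpha=\{u\in X_\alpha:\nabla_pu,\ |p|u\in X_\alpha\},$$
with dual $Y_\alpha'$ relative to $X_\alpha$. For $t_0>0$, let
$$\mathcal E_\alpha=\{u\in L^2(0,t_0;Y_\alpha):(\partial_t+p\cdot\nabla_q)u\in L^2(0,t_0;Y_\alpha')\}.$$

The operators $\Delta_p$ and $u\mapsto\nabla_p\cdot(pu)$ are bounded from $Y_\alpha$ to $Y_\alpha'$. With $\tilde u=e^{\alpha|p|^2/2}u$, integration by parts gives
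$$\operatorname{Re}\langle\nabla_p\cdot(pu+\nabla_pu),u\rangle_{X_\alpha}=-\|\nabla_p\tilde u\|_2^2-\alpha(1-\alpha)\||p|\tilde u\|_2^2+\tfrac d2\|\tilde u\|_2^2 .$$
Add to this operator any uniformly bounded family of maps $X_\alpha\to Y_\alpha'$. The sum $\mathcal A(t)$ satisfies
$$\operatorname{Re}\langle\mathcal Au,u\rangle\le-c\|u\|_{Y_\alpha}^2+C\|u\|_{X_\alpha}^2 .$$

It follows that
$$u\mapsto\big(u(0),(\partial_t+p\cdot\nabla_q-\mathcal A)u\big)$$
is an isomorphism from $\mathcal E_\alpha$ onto $X_\alpha\times L^2(0,t_0;Y_\alpha')$. To see this, project onto finitely many Fourier modes in $q$. There $p\cdot\nabla_q$ is skew and bounded from $Y_\alpha$ to $X_\alpha$, so Lions's theorem gives solutions with uniform energy bounds. A weak limit solves the full problem.

The same projections approximate any element of $\mathcal E_\alpha$. This yields the energy identity, the embedding $\mathcal E_\alpha\subset C([0,t_0];X_\alpha)$, and uniqueness.

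*Step 2: the nonlinear equation.* Freezing the bounded Lipschitz force, and using uniqueness for the linear Fokker–Planck equation, shows that $f=f_{W,\phi}$ belongs to $\mathcal E_\alpha$. We also have
$$\|\nabla W*\rho[u]\cdot\nabla_pu'\|_{Y_\alpha'}\le C\|u\|_{X_\alpha}\|u'\|_{X_\alpha}.$$
So Step 1 applies to the linearisation of (VFP) at $f$. It also applies to the difference of two solutions, which gives uniqueness for (VFP) in $\mathcal E_\alpha$, for every $\alpha\in(0,1)$.

*Step 3: the parameter trick.* For small $\kappa\in\mathbb C$, put $\sigma(s)=1+2\kappa s$ and consider on $[0,t_0]$ the problem
$$\partial_sg+p\cdot\nabla_qg=\Big(\sigma-\frac{\sigma'}{\sigma}\Big)\nabla_p\cdot(pg)+\sigma^3\Delta_pg+\sigma^2\,\nabla W*\rho[g]\cdot\nabla_pg,\qquad g(0)=\phi .$$
This is a holomorphic equation in $(\kappa,g)\in\mathbb C\times\mathcal E_\alpha$. It is solved by $(0,f)$, where its derivative in $g$ is invertible by Step 2. The implicit function theorem gives a holomorphic family of solutions $\kappa\mapsto g_\kappa$.

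For small real $\kappa$, define
$$\tilde f(s+\kappa s^2,q,p)=\sigma(s)^d\,g_\kappa(s,q,\sigma(s)p).$$
The chain rule shows that $\tilde f$ solves (VFP) with initial state $\phi$. It belongs to $\mathcal E_{\alpha/2}$ on $[0,t_0+\kappa t_0^2]$, so $\tilde f=f$ by uniqueness. Integrating in $p$ gives
$$\rho_{W,\phi}(t_0+\kappa t_0^2)=\rho[g_\kappa(t_0)].$$
The right side is holomorphic in $\kappa$ with values in $L^2(\mathbb T^d)$. Since $t_0>0$ was arbitrary, the lemma follows. ∎
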